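# Error bounds of D-gap functions without coercivity for variational inequality problems over polyhedra and cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved a local error bound for the square root of the generalized D-gap function when the map is locally Lipschitz and coercive and a constant $\mu_{ab}$, defined by its generalized Jacobian, is positive. We show that coercivity can be deleted, with no assumption in its place, when the regularizer is quadratic and the feasible set is a polyhedron or, more generally, a compact convex set plus a polyhedral cone. The same holds for boxes with separable regularizers. A solution then exists, and the error bound holds on every level set. For any closed convex cone and a quadratic regularizer, $\mu_{ab}>0$ gives a solution, and it gives a local error bound if the solution set is bounded. A counterexample shows that coercivity cannot be deleted for all closed convex sets.

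**Key words.** variational inequality problem, D-gap function, error bound, topological degree.

**AMS subject classifications.** 90C33, 90C26, 65K15

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. The variational inequality problem $VI(F,P)$ asks for a point of the set
$$S=\{x\in P: F(x)^T(y-x)\ge0\ \text{ for all } y\in P\}.$$
The D-gap function of Peng [12], generalized by Yamashita, Taji and Fukushima [15], is a nonnegative function $\theta$ on $\mathbb R^n$ whose zero set is $S$. It is built from two parameters $0<a<b$ and a strongly convex regularizer. One says that $\sqrt\theta$ has a *local error bound* if there are $\tau,\epsilon>0$ with
$$d(x,S)\le\tau\sqrt{\theta(x)}\quad\text{whenever }\theta(x)\le\epsilon. \tag{1.1}$$
Here $x$ is not assumed to lie near a solution, so (1.1) also excludes spurious approximate solutions at infinity.

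Peng and Fukushima [13] obtained a global error bound for smooth, strongly monotone, globally Lipschitz maps. Kanzow and Fukushima [7] treated uniform P-functions on boxes. Huang and Ng [6] showed that the global bound can fail without the global Lipschitz property. For nonsmooth and nonmonotone maps, Li and Ng [9, Theorem 4.2] proved (1.1) for every $\epsilon$ under two assumptions:

- the Jacobian condition $\mu_{ab}>0$, recalled in (3.1) below;
- coercivity, that is, $F(x)^T(x-y)/\|x\|\to+\infty$ as $\|x\|\to\infty$, for every $y\in\mathbb R^n$.

Coercivity is also assumed in [10]. Recently Li, Meng and Yang [11] used a weaker Jacobian condition, (3.2) below, to prove a Kurdyka–Łojasiewicz inequality and error bounds. Their estimates involve a Lipschitz modulus of $F$, so they apply near a given solution, or globally when $F$ is globally Lipschitz. Their condition alone does not imply (1.1), even for a solvable problem on a subspace (Example 4.2).

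In this paper we ask what follows from $\mu_{ab}>0$ with no growth assumption on $F$. We prove three results.

1. Let $P$ be a compact convex set plus a polyhedral cone, with a quadratic regularizer, or let $P$ be a box, with a separable regularizer. Then $S\ne\emptyset$ and (1.1) holds for every $\epsilon$ (Theorem 4.1). This covers all polyhedra, and hence nonlinear and mixed complementarity problems.
2. Let $P$ be any closed convex cone, with a quadratic regularizer. Then $S\neq\emptyset$, and (1.1) holds for small $\epsilon$ if $S$ is bounded. Boundedness is automatic if the Jacobian condition is also imposed at the solutions (Theorem 4.2).
3. There is a closed convex set, at finite Hausdorff distance from a polyhedral cone, on which both solvability and (1.1) fail for a smooth map with $\mu_{ab}>0$ (Theorem 5.1).

The main step is an a priori bound for the level sets of $\theta$ (Proposition 4.1). From a distant approximate solution we construct a map of degree one which has two zeros, although each of its zeros has index one. Counting solutions by their indices is classical; see [8] and [4]. The construction uses a convex function that goes back to Graf's work on $N$-body scattering [5]; see also [2].

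## 2 Preliminaries

We write $\Pi_C$ for the Euclidean projection onto a closed convex set $C$, and $T(y,C)$ and $N(y,C)$ for its tangent and normal cones at $y$. Open and closed balls are $B(x,R)$ and $\overline B(x,R)$. We put $[f\le\epsilon]=\{x:f(x)\le\epsilon\}$ and $d(x,\emptyset)=+\infty$. Clarke's generalized Jacobian and directional derivative are denoted by $\partial^c$ and $f^\circ$; see [1]. A *null* set is one of Lebesgue measure zero.

We use two standard facts. The first follows from Fubini's theorem and continuity. The second follows from the mean value theorem [1, Proposition 2.6.5] and the upper semicontinuity of $\partial^cF$.

**(F1)** Let $U$ be open and convex, $E$ a subspace, and $\mu\ge0$. Suppose that for almost every $x\in U$ we have $d^T\nabla F(x)d\ge\mu\|d\|^2$ for all $d\in E$. Then $(F(x')-F(x))^T(x'-x)\ge\mu\|x'-x\|^2$ whenever $x,x'\in\overline U$ and $x'-x\in E$.

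**(F2)** If $t_j\downarrow0$ and $(x_j-x)/t_j\to d$, then every cluster point of $(F(x_j)-F(x))/t_j$ lies in $\partial^cF(x)d$.

A *regularizer* is a $C^1$ function $\nu:\mathbb R^n\to[0,\infty)$ with $\nu(0)=0$ such that, for some $\beta,\kappa>0$ and all $u,v$,
$$\nu(u)\ge\nu(v)+\nabla\nu(v)^T(u-v)+\beta\|u-v\|^2,\qquad \|\nabla\nu(u)-\nabla\nu(v)\|\le\kappa\|u-v\|.$$
The functions $\varphi$ admitted in [9, 15] are exactly the functions $\varphi(x,y)=\nu(x-y)$. We call $\nu$ *quadratic* if $\nu(u)=\frac12u^TGu$ with $G$ symmetric positive definite, and *separable* if $\nu(u)=\sum_j\nu_j(u_j)$.

## 3 Generalized D-gap functions

Fix $0<a<b$ and a regularizer $\nu$. For $c>0$ let
$$\theta_c(x)=\max_{y\in P}\{F(x)^T(x-y)-c\,\nu(x-y)\},$$
and let $y_c(x)$ be the unique maximizer. If $\nu=\frac12\|\cdot\|^2$, then $y_c(x)=\Pi_P(x-F(x)/c)$. The generalized D-gap function is $\theta=\theta_a-\theta_b$. Put
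$$z(x)=y_a(x)-y_b(x),\qquad e(x)=b\nabla\nu(x-y_b(x))-a\nabla\nu(x-y_a(x)),$$
$$T_{ab}(x,F,P)=\{d\in T(y_b(x),P)\cap(-T(y_a(x),P)):F(x)^Td\le0\}.$$
We often omit the argument $x$. The following facts are in [9, Proposition 3.1, Theorem 3.1 and Lemma 4.4].

**Proposition 3.1** *The maps $y_c$ and $\theta$ are locally Lipschitz, and for every $x\in\mathbb R^n$:*

*(i) $x\in S\iff\theta(x)=0\iff x=y_a(x)\iff x=y_b(x)$;*

*(ii) $\beta(b-a)\|x-y_b\|^2\le\theta(x)\le(b-a)\nu(x-y_a)$;*

*(iii) $\partial^c\theta(x)=\{e-V^Tz:V\in\partial^cF(x)\}$;*

*(iv) $z\in T_{ab}(x,F,P)$ and $e^Tz\le0$.*

The constant of Li and Ng is
$$\mu_{ab}=\inf\{d^TVd:\ x\notin S,\ V\in\partial^cF(x),\ d\in T_{ab}(x,F,P),\ \|d\|=1\}. \tag{3.1}$$
Whenever $\mu_{ab}>0$, we fix a real number $\mu\in(0,\mu_{ab}]$. Proposition 3.1 then gives
$$z(x)^TVz(x)\ge\mu\|z(x)\|^2\quad\text{for all }x\in\mathbb R^n,\ V\in\partial^cF(x). \tag{3.2}$$
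Since one of $\pm d$ satisfies $F(x)^Td\le0$, we also have
$$d^TVd\ge\mu\|d\|^2\quad\text{if }x\notin S,\ V\in\partial^cF(x),\ d\perp N(y_a,P)\cup N(y_b,P). \tag{3.3}$$

**Remark 3.1** A quadratic regularizer reduces to $\frac12\|\cdot\|^2$ under the substitution $\tilde x=G^{1/2}x$, $\tilde P=G^{1/2}P$, $\tilde F(\tilde x)=G^{-1/2}F(x)$. The values of $\theta$ are unchanged, and $\mu$ may be replaced by $\mu/\|G\|$.

Part (i) of the next lemma is a version of the slope estimates in [9, 11]. We include its proof for completeness. Put
$$\tau(L)=\frac{\mu+L+b\kappa}{\mu\sqrt{\beta(b-a)}}.$$

**Lemma 3.1** *Suppose that (3.2) holds with $\mu>0$.*

*(i) If $\|V\|\le L$ for all $x\in[\theta\le\epsilon]$ and $V\in\partial^cF(x)$, then $d(x,S)\le\tau(L)\sqrt{\theta(x)}$ on $[\theta\le\epsilon]$. If $n=1$, then $d(x,S)\le\tau(0)\sqrt{\theta(x)}$ for all $x$.*

*(ii) If all level sets of $\theta$ are bounded, then $[\theta\le\epsilon]$ is nonempty and connected for every $\epsilon\ge0$.*

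**Proof.** (i) Let $\zeta=e-V^Tz\in\partial^c\theta(x)$ with $\|V\|\le L$. We have
$$\|\zeta\|\|z\|\ge-\zeta^Tz\ge\mu\|z\|^2+|e^Tz|.$$
Thus $\|z\|\le\|\zeta\|/\mu$ and $\|e\|\le(1+L/\mu)\|\zeta\|$. If $n=1$, we even have $|e|\le|\zeta|$: use the displayed inequality when $z\neq0$, and $\zeta=e$ when $z=0$. Next,
$$(b-a)\|\nabla\nu(x-y_a)\|\le\|e\|+b\kappa\|z\|,$$
and strong convexity gives $\nu\le\|\nabla\nu\|^2/(4\beta)$. By Proposition 3.1(ii),
$$2\sqrt{\theta(x)}\le\tau(L)\|\zeta\|, \tag{3.4}$$
where $L$ may be replaced by $0$ if $n=1$.

Let $\theta(x)\le\epsilon$ and $\tau'>\tau(L)$. Ekeland's principle gives a point $x'$ which minimizes $\sqrt\theta+\|\cdot-x'\|/\tau'$ and satisfies
$$\sqrt{\theta(x')}+\|x-x'\|/\tau'\le\sqrt{\theta(x)}.$$
If $\theta(x')>0$, some $\zeta\in\partial^c\theta(x')$ satisfies $\|\zeta\|\le2\sqrt{\theta(x')}/\tau'$, contrary to (3.4). Hence $x'\in S$, and (i) follows on letting $\tau'\downarrow\tau(L)$.

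(ii) By (i), $S\ne\emptyset$. By (3.4), $0\notin\partial^c\theta(x)$ for $x\notin S$. Separation, upper semicontinuity of $\theta^\circ$ and a partition of unity give a smooth vector field $v$ on $\mathbb R^n\setminus S$ with $\theta^\circ(x;v(x))<0$. This quantity has a negative upper bound on each compact set $\{\epsilon\le\theta\le\epsilon'\}$ with $\epsilon>0$.

So every trajectory of $v$ starting above level $\epsilon>0$ reaches that level in a finite time, which depends continuously on the starting point. Stopping the trajectories there retracts $\mathbb R^n$ onto $[\theta\le\epsilon]$, which is therefore connected. Finally, $S$ is a nested intersection of compact connected sets. $\square$

Condition (3.1) says nothing at points of $S$. The next lemma deals with this.

**Lemma 3.2** *If $n\ge2$ and $\mu_{ab}>0$, then either $S=P$ or $S$ is null.*

**Proof.** Let $x^*\in S\cap\operatorname{int}P$. Choose an open ball $U\subseteq\operatorname{int}P$ about $x^*$ on which $y_a$ and $y_b$ take values in $\operatorname{int}P$. Put $Z=S\cap U=\{x\in U:F(x)=0\}$.

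On $U\setminus Z$, inequality (3.3) holds for all $d$. Almost everywhere on $Z$ we have $\nabla F=0$. By (F1), $F$ is monotone on $U$. Hence
$$Z=\{x\in U:F(u)^T(u-x)\ge0\text{ for all }u\in U\},$$
which is convex.

Suppose that $\operatorname{int}Z\neq\emptyset$ and $Z\ne U$. Smooth points are dense in the boundary of a convex body, so $Z$ has a unique supporting hyperplane at some boundary point $x_0\in U$. Since $n\ge2$, there is a unit vector $d$ parallel to this hyperplane. Applying (F1) to the part of $U$ beyond the hyperplane gives $F(x_0+sd)^Td\ge\mu s$ for small $s>0$. But $F$ is locally Lipschitz and vanishes on $Z$, while $d(x_0+sd,Z)=o(s)$. This is a contradiction.

Thus $Z=U$ or $Z$ is null. It follows that $\operatorname{int}S$ is open and closed in $\operatorname{int}P$. If it is nonempty, then $S=P$. Otherwise $S\cap\operatorname{int}P$ is null, and $P\setminus\operatorname{int}P$ is always null. $\square$

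## 4 Error bound results without coercivity

Let $K=\{y:h_i^Ty\le0,\ i=1,\dots,m\}$, where $m\ge0$ and $\|h_i\|=1$. Let $\mathcal E$ be the finite family of subspaces
$$E_I=\{d:h_i^Td=0\text{ for all }i\in I\},\qquad I\subseteq\{1,\dots,m\}.$$
Choose $\eta\in(0,1]$ such that $\|\Pi_Eh_i\|\ge\eta$ whenever $E\in\mathcal E$ and $\Pi_Eh_i\ne0$. Given $M>0$, put $s_E=M(3/\eta)^{\operatorname{codim}E}$ and $\bar s=M(3/\eta)^n$. Following Graf's construction, define
$$g(u)=\max_{E\in\mathcal E}\{\|\Pi_Eu\|^2+s_E^2\}=\|u\|^2+\max_{E\in\mathcal E}\{s_E^2-d(u,E)^2\}.$$
This function is convex, and $\|u\|^2\le g(u)\le\|u\|^2+\bar s^2$. We call $E$ *active at $u$* if it attains the maximum.

**Lemma 4.1** *Let $\gamma>\bar s^2$, $Z=[g\le\gamma]$ and $W(k)=k-\Pi_Z(k)$.*

*(i) For all $k$ and $i$, the number $h_i^TW(k)$ lies between $0$ and $h_i^Tk$. It is zero if $|h_i^Tk|\le M$.*

*(ii) If $g(u)=\gamma$, $E$ is active at $u$ and $s\ge0$, then $W(u+s\Pi_Eu)=s\Pi_Eu$.*

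**Proof.** Since $g(0)<\gamma$, the normal cone of $Z$ at a point $u$ with $g(u)=\gamma$ is generated by the vectors $\Pi_Eu$ with $E$ active at $u$. This proves (ii).

Let $E$ be active at $u$. Comparison with the subspace $\mathbb R^n$ gives $d(u,E)<s_E$. Suppose that $\Pi_Eh_i\ne0$, and let $E'=E\cap h_i^\perp$. Comparison with $E'$ gives
$$\frac{(h_i^T\Pi_Eu)^2}{\|\Pi_Eh_i\|^2}=d(u,E')^2-d(u,E)^2\ge s_{E'}^2-s_E^2=\Big(\frac9{\eta^2}-1\Big)s_E^2.$$
Hence $|h_i^T\Pi_Eu|>2s_E$. It follows that $h_i^Tu$ has the same sign as $h_i^T\Pi_Eu$, and that $|h_i^Tu|>s_E\ge M$.

Apply this to $u=\Pi_Z(k)$, for which $W(k)\in N(u,Z)$. If $h_i^TW(k)\ne0$, then it has the sign of $h_i^Tu$, and $|h_i^Tu|>M$. Since $k=u+W(k)$, (i) follows. $\square$

We now prove the a priori estimate. Write $k_c(x)=\Pi_K(x-F(x)/c)$.

**Proposition 4.1** *Let $q\ge0$ and $\mu>0$, and put*
$$I(x)=\{i:\min(|h_i^Tk_a(x)|,|h_i^Tk_b(x)|)\le q\}.$$
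*Suppose that, for almost every $x$,*
$$d^T\nabla F(x)d\ge\mu\|d\|^2\quad\text{for all }d\in E_{I(x)}. \tag{4.1}$$
*Then there is a constant $C$, depending only on $n$, $h_1,\dots,h_m$, $a$, $b$ and $\mu$, such that*
$$\|\bar x\|\le C\Big(\sigma+\max_{\|r\|\le C\sigma}\|F(r)\|\Big) \tag{4.2}$$
*for all $\bar x\in\mathbb R^n$ and all $\sigma>0$ with $\sigma\ge q+\|\bar x-k_b(\bar x)\|$.*

**Proof.** Put $\lambda=b/a-1$, and fix $t>1$ with
$$\lambda(t-1)\le\tfrac12,\qquad t(1-\mu/b)<1. \tag{4.3}$$
Fix $H\ge1$ such that $d(u,E_I)\le H\max_{i\in I}|h_i^Tu|$ for all $u$ and all nonempty $I$. Fix $A>1$ with
$$(1-1/t)A-H\ge4(1+\lambda)H(3/\eta)^n. \tag{4.4}$$

*Step 1: choice of a scale.* Let $\bar k=k_b(\bar x)$. One of the $m+1$ intervals $(\sigma A^l,\sigma A^{l+1}]$, $0\le l\le m$, contains none of the numbers $|h_i^T\bar k|$. Call it $(\omega,A\omega]$, and set
$$I=\{i:|h_i^T\bar k|\le\omega\},\quad E=E_I,\quad \bar p=\Pi_E\bar k,\quad r=\bar x-\bar p.$$
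Then $\|\bar k-\bar p\|\le H\omega$ and $\|r\|\le2H\omega$. Define $g$ with $M=4(1+\lambda)H\omega$. Note that
$$M>2(q+\lambda\|r\|). \tag{4.5}$$

We claim that $E$ is active at $u=\bar k-\bar p/t$. Since $d(u,E)=\|\bar k-\bar p\|\le s_E/4$, we have $s_E^2-d(u,E)^2>s_E^2/9$. Let $E'=E_{I'}\ne E$. If $I'\subseteq I$, then $E'$ strictly contains $E$, so $s_{E'}\le s_E/3$. Otherwise take $i\in I'\setminus I$. From $u=(1-1/t)\bar k+(\bar k-\bar p)/t$ and (4.4),
$$d(u,E')\ge|h_i^Tu|\ge(1-1/t)A\omega-H\omega\ge\bar s\ge s_{E'}.$$
In both cases $s_{E'}^2-d(u,E')^2\le s_E^2/9$, which proves the claim.

It now suffices to show that
$$(1-1/t)\|\bar p\|\le\|k_b(r)\|+\bar s. \tag{4.6}$$
Indeed, $\bar x=r+\bar p$ and $\|k_b(r)\|\le\|r\|+\|F(r)\|/b$, while $\|r\|$ and $\bar s$ are at most constant multiples of $\omega\le A^m\sigma$. So (4.6) implies (4.2). Suppose that (4.6) is false.

*Step 2: a map with two zeros.* Put $\gamma=g(u)$. Since $\Pi_Eu=(1-1/t)\bar p$,
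$$\gamma\ge\|\Pi_Eu\|^2>\|k_b(r)\|^2+\bar s^2\ge g(k_b(r)).$$
With $Z$ and $W$ as in Lemma 4.1, we obtain $W(k_b(r))=0$. Also $W(\bar k)=\bar p/t$, by part (ii) of that lemma. Let $B=\overline B(0,\|\bar p\|)$ and define
$$\rho(k)=t\,\Pi_B(W(k)),\qquad \Phi(x)=x-r-\rho(k_b(x)).$$
Then $r$ and $\bar x$ are distinct zeros of $\Phi$. As $\rho$ is bounded, the zero set of $\Phi$ is compact, and the Brouwer degree of $\Phi$ at $0$ on a large ball is $1$.

Let $\sigma_Z$ be the support function of $Z$. For $p=\rho(k)/t$ we have $p\in N(\Pi_Zk,Z)$, that is, $\Pi_Zk\in\partial\sigma_Z(p)$. Therefore
$$k-p=\Pi_Zk+(W(k)-p)\in\partial\sigma_Z(p)+N(p,B).$$
Monotonicity of the right-hand side gives
$$\|\rho(k_1)-\rho(k_2)\|^2\le t\,(\rho(k_1)-\rho(k_2))^T(k_1-k_2)\quad\text{for all }k_1,k_2. \tag{4.7}$$

*Step 3: the directions available at a zero.* Let $\Phi(x)=0$. Put $k=k_b(x)$ and $p=\rho(k)=x-r$. By Lemma 4.1(i), $t\,h_i^Tk\le h_i^Tp\le0$. By (4.3), the point $k'=k+\lambda(k-p)$ satisfies
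$$(1+\lambda)h_i^Tk\le h_i^Tk'\le\tfrac12h_i^Tk\quad\text{for all }i.$$
So $k'\in K$ and $N(k',K)=N(k,K)$. With $v=x-F(x)/b-k\in N(k,K)$, we compute
$$x-F(x)/a=k'+(1+\lambda)v-\lambda r.$$
Since $\Pi_K$ is nonexpansive, $\|k_a(x)-k'\|\le\lambda\|r\|$.

Let $J=\{i:|h_i^Tk|<M\}$. For $i\notin J$, (4.5) gives $|h_i^Tk_b(x)|>q$ and $|h_i^Tk_a(x)|\ge M/2-\lambda\|r\|>q$. By continuity, there is an open ball $U$ about $x$ such that, for $x'\in U$, we have $I(x')\subseteq J$ and $|h_i^Tk_b(x')|<M$ for all $i\in J$. Consequently,
$$\rho(k_b(x'))\in E_J,\qquad N(k_b(x'),K)\perp E_J,\qquad E_J\subseteq E_{I(x')}\qquad(x'\in U). \tag{4.8}$$

*Step 4: the index of a zero.* For $x'\in U$, let $\Delta\rho$, $\Delta k$ and $\Delta F$ be the increments of $\rho\circ k_b$, $k_b$ and $F$ from $x$ to $x'$. The maps
$$\Phi_s(x')=x'-x-s\Delta\rho,\qquad 0\le s\le1,$$
join $x'\mapsto x'-x$ to $\Phi$. If $\Phi_s(x')=0$, then $d=x'-x=s\Delta\rho$ lies in $E_J$. By (4.7), (4.8), (4.1) and (F1),
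$$\|d\|^2\le st\,d^T\Delta k=st\,d^T(d-\Delta F/b)\le st(1-\mu/b)\|d\|^2.$$
By (4.3), $d=0$.

Hence every zero of $\Phi$ is isolated and has index $1$. The zeros are thus finite in number, and their number equals the degree, which is $1$. This contradicts Step 2 and proves (4.6). $\square$

Our main result follows.

**Theorem 4.1** *Let $F$ be locally Lipschitz and let $\mu_{ab}>0$. Suppose that one of the following holds:*

*(A) $P=Q+K$, where $Q$ is compact and convex and $K$ is a polyhedral cone, and $\nu$ is quadratic;*

*(B) $P$ is a product of closed, possibly unbounded, intervals, and $\nu$ is separable.*

*Then the following assertions hold.*

*(i) $S\ne\emptyset$, and for every $\epsilon>0$ there is $\tau_\epsilon>0$ such that*
$$d(x,S)\le\tau_\epsilon\sqrt{\theta(x)}\quad\text{for all }x\in[\theta\le\epsilon].$$

*(ii) If $n=1$ or $S=P$, then $\tau_\epsilon$ can be chosen independently of $\epsilon$. Otherwise, write $P=Q+K$ as in (A), which is also possible in case (B), and put $q=\max_{y\in Q}\|y\|$. Then $[\theta\le\epsilon]\subseteq\overline B(0,R_\epsilon)$, where*
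$$R_\epsilon=C\Big(q+\sqrt\epsilon+\max_{\|r\|\le C(q+\sqrt\epsilon)}\|F(r)\|\Big)$$
*and $C$ depends only on $K,\nu,a,b,\mu$. One may take $\tau_\epsilon=\tau(L)$, where $L$ is a Lipschitz modulus of $F$ on $B(0,R_\epsilon+1)$.*

*(iii) If $P$ is a polyhedron and $n\ge2$, then $S$ is a singleton, unless $P=\mathbb R^n$ and $F\equiv0$.*

**Proof.** We prove (i) and (ii) together. For $n=1$, use Lemma 3.1(i). If $S=P$, use $d(x,S)\le\|x-y_b(x)\|$ and Proposition 3.1(ii). In the remaining case $S$ is null by Lemma 3.2. By Lemma 3.1(i), it is then enough to prove the inclusion in (ii).

*Case (A).* By Remark 3.1 we may assume $\nu=\frac12\|\cdot\|^2$. Given $w\in\mathbb R^n$, write $y=\Pi_P(w)=y'+k$ with $y'\in Q$ and $k\in K$. Since $y'+K\subseteq P$, we have $N(y,P)\subseteq N(k,K)$. Hence $k=\Pi_K(w-y')$ and $\|k-\Pi_Kw\|\le q$. It follows that
$$\|\Pi_Pw-\Pi_Kw\|\le2q,\qquad N(\Pi_Pw,P)\subseteq\operatorname{span}\{h_i:|h_i^T\Pi_Kw|\le q\}. \tag{4.9}$$
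Take $w=x-F(x)/c$ for $c=a,b$. Since $S$ is null, (3.3) implies (4.1) for almost every $x$. If $\theta(x)\le\epsilon$, then
$$q+\|x-k_b(x)\|\le3q+\sqrt{\epsilon/(\beta(b-a))}.$$
Proposition 4.1 now gives the inclusion.

*Case (B).* Let $P=\prod_jP_j$ and $\pi_c=\Pi_P(x-F(x)/c)$. Put $a'=2\beta a$ and $b'=\kappa b$; then $a'<b'$ because $2\beta\le\kappa$.

For $c\in\{a,b\}$, the $j$th coordinate of $y_c$ is $\Pi_{P_j}(x_j-s)$, where $c\nu_j'(s)=F_j(x)$. Since $2\beta\le\nu_j'(s)/s\le\kappa$ for $s\neq0$, we can write $s=F_j(x)/c'$ with $c'\in[a',b']$. So each coordinate of $y_c$ lies between the corresponding coordinates of $\pi_{a'}$ and $\pi_{b'}$. If it is an endpoint of $P_j$, then so is one of those two coordinates. Thus (3.3) remains true with $\pi_{a'},\pi_{b'}$ in place of $y_a,y_b$.

Also, $|x_j-\Pi_{P_j}(x_j-F_j(x)/c')|$ is nonincreasing in $c'$, so $\|x-\pi_{b'}\|\le\|x-y_b\|$. We conclude as in case (A), using (4.9) and Proposition 4.1 with the parameters $a',b'$.

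*Proof of (iii).* The set $S$ is connected, either because $S=P$ or by (ii) and Lemma 3.1(ii). Let $x\in S$ lie in the relative interior of a face of $P$ with direction space $E$. For $x'$ near $x$, the points $y_a(x')$ and $y_b(x')$ are near $x$. As $P$ is polyhedral, their normal cones lie in $N(x,P)$, which is orthogonal to $E$. So (3.3) applies to all $d\in E$ at every $x'\notin S$ near $x$.

Suppose that $S$ is null. Any two solutions satisfy
$$(F(x')-F(x))^T(x'-x)\le0. \tag{4.10}$$
By (F1), $x$ is therefore isolated among the solutions in its face. Hence $S$ is countable. Being connected, it is a singleton.

If $S$ is not null, then $S=P$ has interior points, and $F=0$ on $P$. If $P\ne\mathbb R^n$, take $x$ in the relative interior of a facet. Apply (F1) to a small open half-ball at $x$ outside $P$. It shows that $F$ is strongly monotone along the facet near $x$. This is impossible, because the facet has dimension $n-1\ge1$ and $F$ vanishes on it. $\square$

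For cones that are not polyhedral we use truncation instead. Solutions of truncated problems are a standard tool in existence proofs; see [14]. The connectedness argument is in the spirit of Facchinei's work on $P_0$ problems [3].

**Theorem 4.2** *Let $P$ be a closed convex cone, $\nu$ quadratic, $F$ locally Lipschitz and $\mu_{ab}>0$.*

*(i) $S\ne\emptyset$. If $\nu=\frac12\|\cdot\|^2$, then $d(0,S)\le\|F(0)\|/\mu$.*

*(ii) If $S$ is bounded, then $\sqrt\theta$ has a local error bound.*

*(iii) If the infimum in (3.1) remains positive when the restriction $x\notin S$ is removed, then $S$ is a singleton, so (ii) applies.*

**Proof.** We may assume $\nu=\frac12\|\cdot\|^2$. For $R>0$ let $P^R=P\cap\overline B(0,R)$, and mark the objects belonging to $VI(F,P^R)$ by a superscript $R$.

Since $P$ is a cone, $y_c^R=\Pi_{\overline B(0,R)}(y_c)$, a positive multiple of $y_c$. Hence $T(y_c^R,P^R)\subseteq T(y_c,P)$, and so $z^R(x)\in T_{ab}(x,F,P)$. Moreover $z^R(x)=0$ for $x\in S$. Thus (3.2) holds for $VI(F,P^R)$. The level sets of $\theta^R$ are bounded by Proposition 3.1(ii), so both parts of Lemma 3.1 apply to $\theta^R$.

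(i) Suppose that $S\cap\overline B(0,R_1)=\emptyset$ for some $R_1>\|F(0)\|/\mu$. Let $R,R'\in(0,R_1]$ and $x\in S^{R'}$. Then
$$\|x-y_a^R(x)\|=\|y_a^{R'}(x)-y_a^R(x)\|\le|R-R'|,$$
so $\theta^R(x)\le\frac{b-a}2|R-R'|^2$. The sets $[\theta^R\le\frac{b-a}2R_1^2]$ all lie in $\overline B(0,2R_1)$. By Lemma 3.1(i), $d(x,S^R)\le C|R-R'|$ with $C$ independent of $R,R',x$.

Choose nearest solutions successively along finer and finer grids of $(0,R_1]$, and interpolate linearly. The Arzelà–Ascoli theorem and the continuity of $(R,x)\mapsto y_a^R(x)$ give a Lipschitz curve $x(R)\in S^R$, $0<R\le R_1$.

Since $x=x(R)\notin S$, we have $\|x\|=R$ and
$$-F(x)=v+\lambda x,\qquad v\in N(x,P),\quad\lambda\ge0.$$
Here $v^Tx=0$, so $\lambda=-F(x)^Tx/R^2$. Thus $\lambda$ and $v$ are locally Lipschitz in $R$. Also $y_c(x)=(1+\lambda/c)x$, so $N(y_c(x),P)=N(x,P)$.

Denote derivatives in $R$ by dots. For almost every $R$ we have $\pm\dot x\in T(x,P)$, and hence $\dot x\perp N(x,P)$. Monotonicity of the normal cone gives $\dot v^T\dot x\ge0$. Further, $x^T\dot x=R$, so $\|\dot x\|\ge1$. By (3.3) and (F2),
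$$\mu\|\dot x\|^2\le-(\dot v+\dot\lambda x+\lambda\dot x)^T\dot x\le-\dot\lambda R-\lambda\|\dot x\|^2.$$
It follows that $\frac{d}{dR}(\lambda R)\le-\mu$. Since $\lambda R\le\|F(x(R))\|\to\|F(0)\|$ as $R\downarrow0$, integration gives
$$0\le\lambda(R_1)R_1\le\|F(0)\|-\mu R_1<0.$$
This contradiction proves (i).

(ii) Let $U$ be any open ball that contains a solution $x_0$ and whose boundary misses $S$. Put $\epsilon_0=\min_{\partial U}\theta>0$. We claim that
$$\theta(x)<\epsilon_0\ \Longrightarrow\ x\in U. \tag{4.11}$$
Given such an $x$, choose $R$ so large that $\theta^R=\theta$ on $\overline U\cup\{x\}$. The connected set $[\theta^R\le\theta(x)]$ contains $x_0$ and $x$ and misses $\partial U$. This proves (4.11). If $S$ is bounded, such a ball exists, and Lemma 3.1(i) applies to every $\epsilon<\epsilon_0$.

(iii) By (4.11), it is enough to find one isolated solution. For each $v\in\mathbb Q^n$, the function $x\mapsto d(v,N(x,P))$ is lower semicontinuous on the closed set $S$. By Baire's theorem, these functions on $S$ have a common continuity point $x_0$.

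Suppose that $x_j\in S\setminus\{x_0\}$, $x_j\to x_0$ and $(x_j-x_0)/\|x_j-x_0\|\to d$. Each $v\in N(x_0,P)$ is a limit of vectors $v_j\in N(x_j,P)$. The inequalities
$$v^T(x_j-x_0)\le0\le v_j^T(x_j-x_0)$$
give $v^Td=0$. As $-F(x_0)\in N(x_0,P)$, we obtain $d\in T_{ab}(x_0,F,P)$. But (4.10) and (F2) give $V\in\partial^cF(x_0)$ with $d^TVd\le0$, contrary to the assumption. So $x_0$ is isolated. $\square$

We close this section with two examples, both with $\nu=\frac12\|\cdot\|^2$. The first is covered by Theorem 4.1 although $F$ is neither coercive nor globally Lipschitz. The second shows that $\mu_{ab}>0$ cannot be weakened to (3.2) in that theorem.

**Example 4.1** Let $P=\mathbb R^2_+$ and
$$F(x)=(x_1-h(x_2),\ b\max\{x_2,0\}),\qquad h(s)=|s|+s^2.$$
The second coordinates of $y_a$ and $y_b$ vanish identically. So $T_{ab}(x,F,P)\subseteq\mathbb R\times\{0\}$ and $\mu_{ab}\ge1$. Theorem 4.1 applies, and $S=\{0\}$.

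At $x=(h(s)/2,s)$ we have $F(x)^Tx=bs^2-h(s)^2/4\to-\infty$ as $s\to+\infty$. Hence $F$ is neither coercive nor monotone, even on $P$.

At $x=(h(s),s)$ with $s>0$, we have $\theta(x)=\frac{b-a}2s^2$ and $d(x,S)\ge h(s)$. So $\sqrt\theta$ has no global error bound. Replacing $h$ by faster growing functions shows that $R_\epsilon$ must depend on the size of $F$, as it does in Theorem 4.1(ii).

**Example 4.2** Let $P=\mathbb R^2\times\{0\}$ and $F(x)=(x_1-x_2x_3,0,0)$. Then $z(x)$ is a multiple of $(1,0,0)$, so (3.2) holds with $\mu=1$. Here $S=\{0\}\times\mathbb R\times\{0\}$. The points $x^k=(1,k,1/k)$ satisfy $\theta(x^k)=(b-a)/(2k^2)$ and $d(x^k,S)\ge1$. Thus (1.1) fails.

## 5 A counterexample for general convex sets

Some restriction on $P$ is necessary in Theorem 4.1. The construction below uses the classical fact that the convex hull of a quartic Veronese surface has every chord as an edge.

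**Theorem 5.1** *Let $0<a<b$ and $\nu=\frac12\|\cdot\|^2$. There exist a closed convex set $P\subseteq\mathbb R^{16}$, at Hausdorff distance at most $1$ from $\mathbb R^2_+\times\{0\}$, and a $C^\infty$ map $F$ such that $\mu_{ab}\ge1$, $S=\emptyset$ and $\inf\theta=0$. In particular, $\sqrt\theta$ has no local error bound.*

**Proof.** *Step 1: the set.* For $x=(x_1,x_2,u)\in\mathbb R^2\times\mathbb R^{14}$, put
$$w=\sqrt{4x_1^2+\|u\|^2+8\exp(-x_2)},\qquad p(x)=\big(x_1+w,\ \log(1+\exp x_2)\big).$$
The map $p$ is smooth, takes values in $\operatorname{int}\mathbb R^2_+$, and satisfies $\|p(x)\|\to\infty$ as $\|x\|\to\infty$. For a smooth $\psi:\mathbb R^2_+\to\mathbb R^{14}$, let $\iota(p)=(p,\psi(p))$ and
$$r=x-\iota(p(x)),\qquad J=\nabla\iota(p(x)),\qquad g=J^Tr\in\mathbb R^2,\qquad A=\nabla p(x)J\in\mathbb R^{2\times2}.$$

If $\psi=0$, then $g=-(w,l)$, where $l=\log(1+\exp(-x_2))\le\exp(-x_2)$. Since $|4x_1/w|\le2$, a direct computation gives
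$$\det(g,A^Tg)=-w\Big(4\exp(-x_2)+l\Big(\frac1{1+\exp x_2}+\frac{4x_1}w\Big)\Big)<0.$$
The determinant depends continuously on $x$, $\psi(p(x))$ and $\nabla\psi(p(x))$, and the map $p$ is proper. So there is a continuous $\delta_0:[0,\infty)\to(0,1]$, tending to $0$, such that the determinant is negative for all $x$ whenever
$$\|\psi(p)\|+\|\nabla\psi(p)\|\le\delta_0(p_1+p_2)\quad\text{on }\mathbb R^2_+. \tag{5.1}$$

Let $\xi(p)=\chi(p_1+p_2)\,(1,p_1)$, where $\chi$ is smooth, $\chi>0$ and $\chi'<0$. Let $\psi$ list the $14$ monomials in $\xi$ of degrees $1$ to $4$. Choose $\chi+|\chi'|$ so small and so rapidly decaying that (5.1) holds.

The map $\xi$ is injective, has invertible Jacobian, never vanishes, and tends to $0$ at infinity. Let $P$ be the closed convex hull of $\iota(\mathbb R^2_+)$. The bound on the Hausdorff distance follows from $\|\psi\|\le1$.

*Step 2: its normal cones.* Let $p^a\ne p^b$ lie in $\operatorname{int}\mathbb R^2_+$, let $z=\iota(p^a)-\iota(p^b)$, and let $v^Tz>0$. We claim that there are vectors $v_a,v_b$, depending smoothly on $(p^a,p^b,v)$, with
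$$v_c\in N(\iota(p^c),P)\ \ (c=a,b),\qquad v=v_a-v_b,\qquad (v_a+v_b)^Tz=0. \tag{5.2}$$

Write $\xi^c=\xi(p^c)$. For a smooth function $f$ with $f(p^a)>0$, put $q_a[f]=\|\xi-\xi^b\|^2\ell(\xi)^2$. Here $\ell$ is the first order Taylor polynomial of $\sqrt f/\|\xi-\xi^b\|$ at $\xi^a$, in the variable $\xi$. Then $q_a[f]$ is a nonnegative polynomial of degree at most $4$ in $\xi$. It has the same value and gradient as $f$ at $p^a$, and zero value and gradient at $p^b$. Define $q_b$ symmetrically.

Now put
$$f(p)=v^T\big(\iota(p)-\tfrac12\iota(p^a)-\tfrac12\iota(p^b)\big),\qquad f_0=f-q_a[f]+q_b[-f],$$
$$f_1=p_1+p_2-q_a[p_1+p_2]-q_b[p_1+p_2],\qquad f_2=\|\xi-\xi^a\|^2\|\xi-\xi^b\|^2.$$
The functions $f_0$ and $f_1$ vanish together with their gradients at $p^a$ and $p^b$. With $C_1=1+\|v\|^2$, the function $C_1f_1-|f_0|$ is bounded below on $\mathbb R^2_+$. The function $f_2$ grows quadratically near $p^a$ and $p^b$, and has a positive lower bound outside any neighbourhood of these two points. Hence, for $C_2$ large,
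$$C_1f_1+C_2f_2\ge|f_0|\quad\text{on }\mathbb R^2_+.$$
These estimates are locally uniform in $(p^a,p^b,v)$. By a partition of unity, $C_2$ can be taken to depend smoothly on these data.

The functions
$$f_a=q_b[-f]+C_1f_1+C_2f_2,\qquad f_b=f+f_a=q_a[f]+f_0+C_1f_1+C_2f_2$$
are nonnegative affine functions of $\iota(p)$, and $f_c(p^c)=0$. Reading off coefficients, write $f_a=-v_a^T(\iota-\iota(p^a))$, and put $v_b=v_a-v$. Then $f_b=-v_b^T(\iota-\iota(p^b))$, and $v_a^Tz=f_a(p^b)=\frac12v^Tz$. This proves (5.2).

If $d\in T(\iota(p^b),P)\cap(-T(\iota(p^a),P))$, then (5.2) gives $v^Td\ge0$ for every $v$ with $v^Tz>0$. Therefore
$$T(\iota(p^b),P)\cap(-T(\iota(p^a),P))\subseteq\mathbb R_+z. \tag{5.3}$$

*Step 3: the map.* By Step 1, the equations $g^T\zeta=-1$ and $g^TA\zeta=1$ define a smooth map $\zeta:\mathbb R^{16}\to\mathbb R^2\setminus\{0\}$. For a small smooth function $\delta>0$, put
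$$p^b=p(x),\qquad p^a=p(x)+\delta(x)\zeta(x),\qquad z=\iota(p^a)-\iota(p^b),\qquad e=br-a(r-z).$$
The constants in the $O$-terms below are locally bounded in $x$ and do not depend on the choice of $\delta$. We have
$$z=\delta J\zeta+O(\delta^2),\qquad \nabla z=O(\delta+\|\nabla\delta\|),\qquad e^Tz=-(b-a)\delta+O(\delta^2).$$
A partition of unity gives a smooth $\delta>0$ with $\delta+\|\nabla\delta\|$ below any prescribed positive continuous function. In particular, we can ensure that $p^a\in\operatorname{int}\mathbb R^2_+$ and $e^Tz<0$ everywhere.

Apply Step 2 with $v=-e$, and define the smooth map
$$F(x)=br-v_b=a(r-z)-v_a.$$
Then $x-F(x)/c=\iota(p^c)+v_c/c$, so $y_c(x)=\iota(p^c)$ for $c=a,b$. Thus $z$ and $e$ agree with the notation of Section 3. Since $z$ never vanishes, $S=\emptyset$.

By (5.2), $F^Tz=\frac12(br+a(r-z))^Tz$. Hence
$$\theta=-F^Tz-\tfrac a2\|r-z\|^2+\tfrac b2\|r\|^2=\tfrac{b-a}2\,r^T(r-z). \tag{5.4}$$
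Differentiate (5.4), using $\nabla r=I-J\nabla p$, and apply Proposition 3.1(iii). We get
$$z^T\nabla F\,z=e^Tz-\nabla\theta^Tz=(b-a)\,g^T\nabla p\,z+O\big(\delta(\delta+\|\nabla\delta\|)\big)=(b-a)\delta+O\big(\delta(\delta+\|\nabla\delta\|)\big).$$
As $\|z\|^2=O(\delta^2)$, we can choose $\delta$ so that $z^T\nabla F\,z\ge\|z\|^2$ everywhere. By (5.3), $\mu_{ab}\ge1$.

Finally, $e^Tz<0$ gives $a\|z\|\le(b-a)\|r\|$. Along $x=(0,s,0)$ we have $r\to0$ as $s\to+\infty$. By (5.4), $\inf\theta=0$. $\square$

**Remark 5.1** Our results leave some cases open. Theorem 4.1 does not cover arbitrary regularizers on polyhedra. We do not know whether boundedness of $S$ can be omitted in Theorem 4.2(ii). Since the problem in Theorem 5.1 has no solution, it does not decide whether $\mu_{ab}>0$ and $S\neq\emptyset$ together imply (1.1) for general $P$.

## 6 Application to a derivative-free descent method

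The method of [9, Section 5] uses parameters $c,\delta>0$ and $\varrho\in(0,1)$. At $x_k\notin S$ it takes
$$w_k=\begin{cases}z(x_k),&\text{if }c\|x_k-y_a(x_k)\|\le\|z(x_k)\|,\\ y_a(x_k)-x_k,&\text{otherwise.}\end{cases}$$
It then sets $x_{k+1}=x_k+\varrho^jw_k$, where $j$ is the least nonnegative integer for which
$$\sqrt{\theta(x_{k+1})}\le\sqrt{\theta(x_k)}-\tfrac\delta4\|x_{k+1}-x_k\|. \tag{6.1}$$

**Corollary 6.1** *Under the assumptions of Theorem 4.1, let $n\ge2$ and $S\ne P$. Given $x_0$, choose $c$ and $\delta$ as in [9, (4.25)], with $L$ a Lipschitz modulus of $F$ on $[\theta\le2\theta(x_0)]$. Then the method stops at a solution or converges to one.*

**Proof.** Coercivity enters the proofs of [9, Theorems 4.2(i) and 5.1] only through the boundedness of the level sets of $\theta$, which Theorem 4.1(ii) provides. Those proofs therefore show that the line search is well defined and that every cluster point of $\{x_k\}$ lies in $S$. Summing (6.1) gives $\sum_k\|x_{k+1}-x_k\|\le4\sqrt{\theta(x_0)}/\delta$, so the sequence converges. $\square$
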